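# Stable Desynchronization on Every Topology: The Exact Step-Size Threshold of the Periodic Force Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which step sizes give force-field desynchronization a stable equilibrium on every topology. We start by showing that DWARF and M-DWARF, as specified, are discontinuous and unstable at equal spacing when an even number of nodes all perceive each other. We therefore analyse DWARF without force absorption and with its inverse-distance force summed over all firings of a neighbor. Nodes update one at a time under any fair schedule, and a node with $d$ neighbors uses the step size $A/(d+1)^2$. Then, we prove that every topology has a stable equilibrium if and only if $A\le 2/\pi^2$. This is one third of the single-hop threshold. Next, for $A<2/\pi^2$, we add one local relocation rule and prove convergence from every collision-free state. Finally, for $2/\pi^2<A<6/\pi^2$, we prove that deciding whether a general interference graph has a stable equilibrium is NP-hard.

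## I. Stability Analysis of the Force Field (the Model and the Single-Hop Case)

In DWARF [1] and its multi-hop version M-DWARF [2], nodes repel each other's firing phases to form a TDMA schedule. Choochaisri, Apicharttrisorn and Intanagonwiwat [3] bound the eigenvalues of linearized models for single-hop networks of up to $1.29\times10^7$ nodes and for stars of up to $2.99\times10^5$ nodes. In both cases every node perceives all the others. They conjecture that other topologies are locally stable too.

We answer this question for the continuous, non-absorbing force of Section I-B. For the step size $A/(d+1)^2$, the results are as follows.

| Range | Result | Where |
|---|---|---|
| $A\le 1/\pi^2$ | Every topology has an equilibrium that is stable even with simultaneous updates and bounded delays. | Theorem II.3 |
| $A\le 2/\pi^2$ | Every topology has a stable equilibrium. | Theorem II.3 |
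| $A<2/\pi^2$ | With a local relocation rule, every collision-free state converges to one. | Theorem II.4 |
| $A>2/\pi^2$ | Some two-hop topology has no stable equilibrium. | Theorem III.3 |
| $2/\pi^2<A<6/\pi^2$ | Existence is NP-hard to decide on general topologies. | Theorem III.6 |
| $A>6/\pi^2$ | Large single-hop networks have no stable equilibrium. | Section I-D |

Multi-hop desynchronization was studied by Degesys and Nagpal [4]. Motskin et al. [5] give a randomized algorithm for all graphs, and Ferrari et al. [6] analyse pulse-coupled scheduling in locally connected networks. These works do not use a force field. Convexity of the single-hop force field appears in [1], and Deligiannis et al. [7] treat DESYNC as a gradient method. The step-size criterion of Buescu et al. [8] needs a coupling with bounded derivative, which excludes our force. Taylor [9] proves NP-hardness for stable fixed points of the weighted Kuramoto model.

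### A. Definition

We normalize the period to 1. A *topology* is a finite simple graph $G=(V,E)$ without isolated nodes, whose edges join nodes that interfere. It is a *two-hop topology* if its edges join exactly the nodes within two hops in some communication graph. Node $i$ has $d_i$ neighbors in $G$, and $n_i=d_i+1$.

A state $x\in(\mathbb R/\mathbb Z)^V$ is *collision-free* if adjacent nodes have different phases. An update of node $i$ is
$$x_i\leftarrow x_i+K_iF_i(x),\qquad K_i=K(d_i)>0, \tag{1}$$
where $F_i$ is the total force on $i$. The *published rule* [2] is $K_i=0.038597\,n_i^{-1.874}$, where we count the nodes that $i$ perceives, including itself. The *quadratic rule* is $K_i=A/n_i^2$.

Unless stated otherwise, one node updates at each step and sees the current phases. A schedule is *$B$-fair* if every node updates in any $B$ consecutive steps, and *fair* if it is $B$-fair for some $B$. This covers the round-robin model of [3, Section I] and also allows missed updates.

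An *equilibrium* is a collision-free state with $F=0$. It is *stable* if for every $\varepsilon>0$ there is $\delta>0$ with the following property. Under every fair schedule, if the phase differences along edges start within $\delta$ of their equilibrium values, then they stay within $\varepsilon$ of these values and converge to them.

### B. Force Component

In [2], a neighbor at signed phase difference $s$ exerts the force $1/s$ if $0<|s|<1/2$, and no force if it is exactly opposite. In M-DWARF, the closest, resistance and absorption components of [3] telescope. The total from one side is $2/a-1/b$, where $a$ and $b$ are the distances to the nearest and farthest neighbors on that side.

**Proposition I.1.** *Let $G$ be complete on an even number $n\ge4$ of nodes, as for a single-hop network or a star. For these two forces and any step size $0<K<1/2$, equal spacing is not Lyapunov stable.*

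*Proof.* Advance one node by $\varepsilon$. The opposite node now lies in its front half. As $\varepsilon\downarrow0$, the force on the advanced node tends to $-2$ in DWARF, and to $2-(1/2-1/n)^{-1}=-4/(n-2)$ in M-DWARF. One update therefore moves it by an amount that does not vanish with $\varepsilon$. ∎

The equations of [3] miss this jump because they omit the opposite node away from the equilibrium as well. To remove the jump, we let every firing of a neighbor exert the inverse-distance force:
$$f(s)=\lim_{L\to\infty}\sum_{|l|\le L}\frac1{s+l}=\pi\cot\pi s,\qquad F_i(x)=\sum_{j\sim i}f(x_i-x_j).$$
This changes each pairwise force by at most 2. We do not use absorption, since with $f$ it still produces a jump, of size $\pi\tan(\pi/n)$, in the example above. From now on we analyse (1) with this *periodic force*.

Let $w=-f'$, so that
$$w(s)=\frac{\pi^2}{\sin^2\pi s}=f(s)^2+\pi^2=\sum_{l\in\mathbb Z}\frac1{(s+l)^2}.$$
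The series shows that $w$ and $w(s)-s^{-2}$ are convex on $(0,1)$, and that $s^{-2}\le w(s)\le s^{-2}+\pi^2$ for $0<|s|\le1/2$. It also gives
$$\sum_{k=1}^{m}w(s-k/m)=m^2w(ms)\ge\pi^2m^2,\qquad \sum_{k=1}^{n-1}w(k/n)=\frac{\pi^2(n^2-1)}3. \tag{2}$$
We call $h_i(x)=\sum_{j\sim i}w(x_i-x_j)$ the *stiffness* of node $i$.

### C. The Potential

The force is the gradient of
$$\Phi(x)=\sum_{ij\in E}\log|2\sin\pi(x_i-x_j)|.$$
For a complete graph, $-\Phi$ is the energy of Dyson's circular gas [10].

The *chamber* of a collision-free state $x$ consists of the states $x+u$, $u\in\mathbb R^V$, with $0<\{x_i-x_j\}+u_i-u_j<1$ on every edge. Here $\{\cdot\}$ is the fractional part; see [11] for these chambers. The admissible vectors $u$ form a convex set. Since $w\ge\pi^2$, they satisfy
$$\Phi(x+u)\le\Phi(x)+F(x)\cdot u-\frac{\pi^2}2\sum_{ij\in E}(u_i-u_j)^2. \tag{3}$$
Also, $\Phi\to-\infty$ at the boundary. Hence each chamber has exactly one equilibrium up to rotations of the components, namely its maximizer of $\Phi$. Let $\Psi(x)$ be this maximum minus $\Phi(x)$.

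For $0<\theta<1$, an update of node $i$ is *$\theta$-tame* if $K_ih_i\le2\theta$ along the whole segment from $x_i$ to $x_i+K_iF_i$. We set $h_i=\infty$ at the phase of a neighbor, so a tame update stays in its chamber.

**Lemma I.2.** *Let $G$ be connected with diameter $D$. A $\theta$-tame update raises $\Phi$ by at least $(1-\theta)K_iF_i^2$. Any $B$ consecutive $\theta$-tame updates that include every node multiply $\Psi$ by at most*
$$1-\frac{(1-\theta)K_{\min}}{BD}.$$
*In particular, a fair run of $\theta$-tame updates converges geometrically to an equilibrium.*

*Proof.* The first claim is Taylor's formula, since $\partial_i^2\Phi=-h_i$.

Let $\varphi_1,\dots,\varphi_B$ be the forces used in the $B$ updates, starting from $x$. An update of $i$ changes the forces on the other nodes by at most $(2\theta/K_i)|K_iF_i|\le2|F_i|$ in total. Comparing the initial force on each node with the force at its first update, we get $\|F(x)\|_1\le3\sum_s|\varphi_s|$.

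Put $\omega=\max u-\min u$ in (3). The forces sum to zero, so $F\cdot u\le\|F\|_1\omega/2$. A shortest path gives $\sum_E(u_i-u_j)^2\ge\omega^2/D$. Maximizing over $\omega$ yields
$$\Psi(x)\le\frac{D\|F(x)\|_1^2}{8\pi^2}\le BD\sum_s\varphi_s^2.$$
The updates gain at least $(1-\theta)K_{\min}\sum_s\varphi_s^2$, which proves the contraction. Each move has length $O(\sqrt\Psi)$, so the state converges. ∎

### D. Linear Approximation

The next lemma is a nonlinear form of the classical condition on relaxation factors [12]. Part (c) uses the agreement argument of [13].

**Lemma I.3.** *Let $x^*$ be an equilibrium, and evaluate the stiffnesses at $x^*$.*

*(a) If $K_ih_i<2$ for all $i$, then $x^*$ is stable, with geometric convergence.*

*(b) If $K_ih_i>2$ for some $i$, then $x^*$ is not stable. It is also Lyapunov unstable when all nodes update simultaneously.*

*(c) Suppose $K_ih_i<1$ for all $i$. Let any set of nodes update at each step, each node at least once in any $B$ consecutive steps. Let each use its own current phase and neighbor phases at most $\tau$ steps old. Then every run whose initial history is close enough to $x^*$ stays close and converges geometrically to $x^*$, up to rotations of the components.*

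*Proof.* We may assume that $G$ is connected, with diameter $D$.

(a) Choose $\theta<1$ with $K_ih_i(x^*)<2\theta$ for all $i$. By (3) at $x^*$, small $\Psi$ forces the phase differences to be close to those of $x^*$. By continuity, every update is then tame. Tame updates do not increase $\Psi$, so Lemma I.2 applies to the whole run.

(b) Perturb only node $i$ and update it repeatedly. This one-dimensional map has derivative $1-K_ih_i<-1$, so the node leaves a fixed neighborhood of $x_i^*$. Every finite sequence of updates begins some fair schedule.

For simultaneous updates the Jacobian is $I-KL$, where $K=\operatorname{diag}(K_i)$ and $L=-\nabla^2\Phi$. It is similar to the symmetric matrix $I-K^{1/2}LK^{1/2}$. This matrix has a diagonal entry below $-1$, and hence an eigenvalue below $-1$.

(c) Write $x=x^*+u$. For small $u$, the mean value theorem shows that an update replaces $u_i$ by a convex combination of $u_i$ and the observed values $u_j$. All coefficients are at least some fixed $a\in(0,1)$. Thus the interval $[\alpha,\beta]$ spanned by the last $\tau+1$ vectors never grows.

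Fix a node. By symmetry, suppose its current value lies in the upper half of this interval. An excess over $\alpha$ retains at least the fraction $a$ in each step, and passes to every neighbor within $\tau+B$ steps. After $s=D(\tau+B)+\tau$ steps, all of the last $\tau+1$ vectors have entries at least $\alpha+a^s(\beta-\alpha)/2$. So the interval contracts geometrically. ∎

On a complete graph, the equilibria are the equally spaced states. By (2), the quadratic rule gives $K_ih_i=A\pi^2(1-n^{-2})/3$. Therefore, all single-hop networks are stable if and only if $A\le6/\pi^2$.

On other topologies, no rule $K(d)$ makes *every* equilibrium stable. The two-hop topology of a ring with $n\ge5$ nodes has degree 4, but its equilibrium $x_i=i/n$ has $h_i\ge2n^2$. We therefore ask whether *some* equilibrium is stable.

## II. Stability Analysis Below the Threshold (Every Multi-Hop Topology)

The procedure proposed in [3] substitutes the equilibrium of a topology into the Jacobian. For a general graph, no formula for the equilibria is available. We instead bound the stiffness of a node by the potential it could gain from moving.

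### A. The Bound of Stiffness

We use the following classical inequality [14].

**Theorem II.1 (Bernstein–Szegő).** *Let $P(s)$ be a real trigonometric polynomial of degree at most $d$ in the variable $\pi s$, and let $\|P\|=\max|P|$. Then, for all real $s$,*
$$P'(s)^2+(\pi d)^2P(s)^2\le(\pi d)^2\|P\|^2.$$

The *regret* $\rho_i(x)\ge0$ is the largest increase of $\Phi$ that node $i$ can obtain by moving alone to any point of the circle.

**Lemma II.2.** *In every collision-free state,*
$$h_i\le\pi^2d_i^2\,e^{2\rho_i}.$$
*If $\rho_i=0$, every neighbor of $i$ is at distance at least $1/(2d_i)$ from it.*

*Proof.* Let $P(s)=\prod_{j\sim i}2\sin\pi(s-x_j)$ and $\sigma=\pi d_i$. At $s=x_i$,
$$e^{\rho_i}=\frac{\|P\|}{|P|},\qquad h_i=-(\log|P|)''=\frac{P'^2-PP''}{P^2}.$$
The last numerator is the inner product of $(P',\sigma P)$ and $(P',-P''/\sigma)$. By Theorem II.1, the first vector has length at most $\sigma\|P\|$. By the same theorem for $P'$, the second has length at most $\|P'\|\le\sigma\|P\|$. This proves the bound.

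Theorem II.1 also shows that $\arcsin(|P|/\|P\|)$ is $\sigma$-Lipschitz. If $\rho_i=0$, this function equals $\pi/2$ at $x_i$ and vanishes at each $x_j$. ∎

The continuous function $e^\Phi$ attains its maximum on the torus, at a collision-free state. By analogy with Fekete points, we call such a state a *Fekete state*. It is an equilibrium in which every regret is zero. Lemmas I.3 and II.2 now give the following theorem.

**Theorem II.3.** *Let $G$ be any topology with $\pi^2d_i^2K_i<2$ for all $i$. Then every Fekete state is stable, and in it each node $i$ is at distance at least $1/(2d_i)$ from all its neighbors. If $\pi^2d_i^2K_i<1$ for all $i$, these states are also stable under simultaneous updates and bounded delays, in the sense of Lemma I.3(c).*

For the quadratic rule, the two conditions hold when $A\le2/\pi^2$ and $A\le1/\pi^2$, respectively. For the published rule, $\pi^2d_i^2K_i<0.381\,n_i^{0.126}$. Therefore, with the periodic force and the published step size, a stable equilibrium exists whenever all $n_i\le5.1\times10^5$. It tolerates simultaneous updates and bounded delays whenever all $n_i\le2100$. The total number of nodes is unrestricted.

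*Remark.* The order $d^{-2}$ does not depend on the exact form of $f$. Consider a force $f+g$, where $g$ is odd, 1-periodic and $C^1$, with $g'<\pi^2$. Such a force can equal $1/s$ outside any given neighborhood of the opposite point. Lemma I.3(a) still holds, because $w-g'$ has a positive lower bound.

Let $R$ be a primitive of $g$, and let $C=\sum_k|k\widehat R(k)|<\infty$. Add $R(x_i-x_j)$ to each term of $\Phi$ and take a global maximizer. Averaging the position of a node of degree $d$ against the Poisson kernel of radius $q=e^{-1/d}$ cannot increase the potential. The averaging changes each term $R$ by at most $C/d$, and replaces $\log|2\sin\pi s|$ by
$$\log|1-qe^{2\pi\mathrm is}|\ \ge\ \log|2\sin\pi s|-\frac1{2d}+\frac12\log\Big(1+\frac{w(s)}{4\pi^2d^2}\Big).$$
Summing over the neighbors gives $\sum w\le4\pi^2e^{1+2C}d^2$. Hence there is $A_g>0$ such that every topology has a stable equilibrium for this force when $A\le A_g$.

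### B. Finding a Stable Equilibrium

The nodes do not need to maximize $\Phi$ globally, because Lemma II.2 shows that a node which is too stiff has a large regret.

Fix $\kappa<1$ with $\pi^2d_i^2K_i\le2\kappa$ for all $i$, and put $\theta=\sqrt\kappa$. For the quadratic rule with $A<2/\pi^2$, we can take $\kappa=\pi^2A/2$. The *guarded rule* has two cases.

1) When the update (1) is $\theta$-tame, node $i$ performs it.
2) Otherwise, node $i$ *relocates* to a maximizer of $\prod_{j\sim i}|\sin\pi(s-x_j)|$.

Both cases use only the phases of $i$ and its neighbors. Define
$$\gamma=\frac14\log\frac1\kappa,\qquad \Gamma=\frac{|E|}2\log\frac2{\pi^2K_{\min}}.$$

**Theorem II.4.** *With $\kappa$ as above, run the guarded rule on a connected topology, from any collision-free state and under any $B$-fair schedule.*

*(a) After the first $B$ steps, adjacent nodes $i,j$ are always at least $\sqrt{\min(K_i,K_j)/2}$ apart.*

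*(b) After the first $B$ steps, there are at most $\Gamma/\gamma$ relocations.*

*(c) The state converges to a stable equilibrium of (1), in which each node $i$ is at least $\sqrt{K_i/2}$ from its neighbors. Between relocations and after the last one, $\Psi$ contracts at the rate in Lemma I.2.*

*Proof.* We first show that the update is tame if $\rho_i<\gamma$. Move node $i$ continuously through a fraction $t\in[0,1]$ of its step. As long as its regret stays at most $\gamma$, Lemma II.2 gives $K_ih_i\le2\kappa e^{2\gamma}=2\theta$. The potential has then grown by at least $(t-\theta t^2)K_iF_i^2\ge0$, so the regret is at most its initial value. By continuity it never reaches $\gamma$, and the update is tame.

Consequently, each relocation raises $\Phi$ by at least $\gamma$, and no step lowers it.

After either kind of step by node $i$, we have $K_ih_i\le2\theta<2$. So on each edge $ij$, the endpoint $i$ that updated last leaves $w(x_i-x_j)\le2/K_i$. This proves (a). It also gives $\sin^2\pi(x_i-x_j)\ge\pi^2K_{\min}/2$. After the first $B$ steps we thus have
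$$|E|\log2-\Gamma\le\Phi\le|E|\log2,$$
which proves (b).

After the last relocation, Lemma I.2 gives convergence to an equilibrium. Every node updates infinitely often, so $K_ih_i\le2\theta$ in the limit. This gives the stated distances, and Lemma I.3(a) gives stability. ∎

Therefore, for fixed $A<2/\pi^2$ and maximum degree $\Delta\ge2$, the average node relocates $O(\Delta\log\Delta)$ times after the first $B$ steps, whatever the size of the network.

## III. Stability Analysis Above the Threshold (Unstable Topologies)

By (2), a node whose $m$ neighbors are equally spaced has stiffness at least $\pi^2m^2$ wherever it sits. We construct topologies in which every equilibrium comes close to this situation at some node.

### A. Definition

Fix integers $m,r\ge1$ and put $\ell=20m$. Let $\mathcal H$ be an $r$-uniform hypergraph with $M\ge1$ hyperedges. It is *$m$-colorable* if some coloring of its vertices with $m$ colors has no monochromatic hyperedge. For a prime $p\ge M$, let
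$$Z=\mathbb F_p^\ell,\qquad S=\{y(1,s,\dots,s^{\ell-1}):y,s\in\mathbb F_p\}.$$
This is a standard small-bias construction; compare [15].

- The *core* of a hyperedge $e$ consists of the $N=2rp^\ell$ nodes $(e,a,z,\pm)$ with $a\in e$ and $z\in Z$.
- The *window* of a vertex $a$ and a point $z\in Z$ consists of the nodes $(e,a,z',\pm)$ with $e\ni a$ and $z'\in z+S$.
- A *probe set* is an $m$-element subset of a window.

In the topology $G(\mathcal H)$, each core is a clique. For each probe set there is one further node, a *probe*, adjacent exactly to the members of that set.

A core node lies in at most $p^2$ windows, each of size at most $2Mp^2\le p^4$. So it lies in at most $p^{4m}\le N^{1/5}$ probe sets. There are at most $MN^{6/5}\le N^{5/4}$ probe edges. All asymptotic notation below refers to $p\to\infty$ and is uniform in $\mathcal H$ and in the state.

Let $\lambda<\pi^2m^2$ be given. By (2) and compactness, we can fix $0<\eta<1/(2m)$ such that the disjoint arcs $I_k=[k/m-\eta,\,k/m+\eta]$ satisfy
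$$\sum_{k=1}^m w(s-y_k)>\lambda\quad\text{for all }s\text{ and all }y_k\in I_k. \tag{4}$$
A state is *spread* if every core has at least $\eta N$ nodes in every $I_k$.

**Lemma III.1.** *Let $p$ be large and let $\mathcal H$ not be $m$-colorable. In every spread state, some probe set has one member in each $I_k$.*

*Proof.* Let $Z_{a,k}$ be the set of $z$ such that some node $(e,a,z,\pm)$ lies in $I_k$. Call $(a,k)$ *heavy* if $|Z_{a,k}|\ge\eta|Z|$. By averaging, for each $k$, every hyperedge contains a vertex $a$ with $(a,k)$ heavy. If every $a$ had a non-heavy $k$, coloring $a$ with that $k$ would leave no hyperedge monochromatic. So some vertex $a$ is heavy for all $k$.

Consider the operator that averages a function on $Z$ over the shifts $y(1,s,\dots,s^{\ell-1})$, with $y,s$ uniform. Its eigenvalue at a nontrivial character is the fraction of $s\in\mathbb F_p$ at which a nonzero polynomial of degree less than $\ell$ vanishes. This is at most $\ell/p$.

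For a set of density $\beta\ge\eta$, the averaged indicator therefore has mean $\beta$ and variance at most $\beta\ell^2/p^2$. By Chebyshev's inequality, $z+S$ misses the set for at most a fraction $\ell^2/(\eta p^2)$ of the points $z$. For large $p$ this is less than $1/m$, so some $z+S$ meets every $Z_{a,k}$. The window of $a$ and $z$ contains the required probe set. ∎

### B. Finding an Unstable Topology

**Lemma III.2.** *Suppose a topology consists of a clique $W$ on $N$ nodes and $o(N^2)$ other edges. Then, uniformly over all equilibria, the phases of $W$ become equidistributed as $N\to\infty$.*

*Proof.* Put $\zeta_j=e^{2\pi\mathrm ix_j}$ and $\mu_k=N^{-1}\sum_{j\in W}\zeta_j^k$. At an equilibrium, for every $k\ge1$,
$$0=\sum_jF_j\zeta_j^k=\sum_{ij\in E}f(x_i-x_j)(\zeta_i^k-\zeta_j^k).$$
Since $f(x_i-x_j)=\pi\mathrm i(\zeta_i+\zeta_j)/(\zeta_i-\zeta_j)$, the term of an edge equals
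$$\pi\mathrm i\Big(\zeta_i^k+\zeta_j^k+2\sum_{l=1}^{k-1}\zeta_i^l\zeta_j^{k-l}\Big).$$
Its modulus is at most $2\pi k$. We discard the edges outside $W$ and add the diagonal terms, at a cost of $o(N^2)$. This gives $\mu_k+\sum_{l=1}^{k-1}\mu_l\mu_{k-l}=o(1)$. By induction $\mu_k=o(1)$ for each $k$, and Weyl's criterion applies. ∎

**Theorem III.3.** *Let $K(\cdot)$ be any step-size rule.*

*(a) If $\pi^2m^2K(m)>2$ for some $m\ge1$, there is a connected topology with no stable equilibrium. Every equilibrium of it is Lyapunov unstable under each fixed round-robin order and under simultaneous updates.*

*(b) If $\pi^2m^2K(m+1)>2$ for some $m\ge1$, there is a connected two-hop topology with no stable equilibrium. Every equilibrium of it is also Lyapunov unstable under simultaneous updates.*

*Proof.* Let $\mathcal H$ have one vertex and one hyperedge, so $r=M=1$. It is not $m$-colorable and has a single core $W$. Take $p$ large.

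(a) Let $\lambda=2/K(m)$. Replace each probe of $G(\mathcal H)$ by $m(m+1)+1$ nonadjacent copies. By Lemma III.2, every equilibrium is spread. By Lemma III.1 and (4), there is a probe set $b$ all of whose probes have $K(m)h>2$. Lemma I.3(b) applies.

Now fix a round-robin order. Each probe of $b$ lies in one of the $m$ phase gaps between members of $b$. It is preceded in the order by between $0$ and $m$ members of $b$. Two probes $v,v'$ agree in both respects. They have the same phase, because the force is strictly decreasing on a gap.

Perturb $v$ and $v'$ by opposite amounts. No member of $b$ updates between them, so their effects on each member cancel to first order throughout the round. This perturbation is thus an eigenvector of the Jacobian of one round. Its eigenvalue is $1-K(m)h_v<-1$, and it is not a rotation. Hence the equilibrium is unstable.

(b) Let $\lambda=2/K(m+1)$. We build a communication graph from a star whose leaves are the nodes of $W$. For each probe set $b$, add a relay $u_b$ linked to the members of $b$, and a node $v_b$ linked only to $u_b$.

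In the two-hop topology, $W$ is a clique, and the neighbors of $v_b$ are exactly $u_b$ and the members of $b$. A relay $u_b$ is adjacent only to $v_b$, the center, the members of $b$, and the relays whose sets meet $b$. So there are $O(N^{7/5})$ edges outside $W$. By Lemmas III.2 and III.1 and by (4), every equilibrium has a node $v_b$ with $h>\lambda$. This node has degree $m+1$, and Lemma I.3(b) applies. ∎

Part (a) shows that the bound $2/(\pi^2d^2)$ of Theorem II.3 cannot be raised at any single degree. For the quadratic rule with $A>2/\pi^2$, both parts apply when $m$ is large. Therefore, **every topology has a stable equilibrium if and only if $A\le2/\pi^2$, and the same threshold holds for two-hop topologies.**

### C. The Hardness of Deciding Stability

Existence becomes hard to decide as soon as it is no longer guaranteed. A jump of this kind is known for satisfiability with bounded occurrences [16]. We reduce from the two-color case of a theorem in [17].

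**Theorem III.4 (Guruswami and Lee).** *For fixed integers $Q,m\ge2$, it is NP-hard to distinguish the following cases for a $2Q$-uniform hypergraph.*

*YES: some 2-coloring gives every hyperedge at least $Q-1$ vertices of each color.*

*NO: the hypergraph is not $m$-colorable.*

We also need to control every gap of a core. The next proof uses the cotangent identity familiar from the Sutherland model [18].

**Lemma III.5.** *Let $W$ be a clique on $N$ nodes, and let $F_i^W$ be the force on $i$ from within $W$. If $\sum_{i\in W}(F_i^W)^2=o(N^2)$, then every gap between consecutive phases of $W$ is $(1+o(1))/N$. Moreover, for all $i\in W$,*
$$\sum_{j\in W\setminus\{i\}}w(x_i-x_j)\le(1+o(1))\frac{\pi^2N^2}3.$$

*Proof.* If $a+b+c=0$, then $f(a)f(b)+f(b)f(c)+f(c)f(a)=\pi^2$. When we expand the squares, each unordered triple of nodes therefore contributes $-2\pi^2$. Using $f^2=w-\pi^2$, we get
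$$\sum_i(F_i^W)^2=\sum_{i\ne j}w(x_i-x_j)-\frac{\pi^2N(N^2-1)}3.$$
Number the nodes in cyclic order. By (2), the right side equals
$$\sum_{k=1}^{N-1}\Big(\sum_iw(\{x_{i+k}-x_i\})-Nw(k/N)\Big).$$
The arcs of offset $k$ have mean length $k/N$, so each bracket is nonnegative by Jensen's inequality.

Keep only $k=1$, and write the gaps as $s_i/N$, so that $\sum s_i=N$. Since $w(s)-s^{-2}$ is convex,
$$\sum_i(F_i^W)^2\ge N^2\sum_i\big(s_i^{-2}-1+2(s_i-1)\big).$$
Each summand is nonnegative and is small only when $s_i$ is near 1. This proves the first claim. If $g$ is the smallest gap, the sum in the second claim is at most $2\sum_{k\ge1}(kg)^{-2}+\pi^2N$. ∎

**Theorem III.6.** *Fix $A$ with $2/\pi^2<A<6/\pi^2$. Under the quadratic rule, it is NP-hard to decide whether a given topology has a stable equilibrium.*

*Proof.* Take $Q=50$ and $r=100$. Fix $m\ge1000$ such that $\lambda=2(m+1)^2/A<\pi^2m^2$. Given $\mathcal H$, choose a prime $p$ between $\max(M,p_0)$ and twice that number, where $p_0$ is a large constant. Then $G(\mathcal H)$ can be built in polynomial time. We consider the two cases of Theorem III.4.

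**1) When $\mathcal H$ is a NO instance.** Suppose a stable equilibrium exists. By Lemma I.3(b), every probe has $h\le\lambda$. So each probe edge carries a force $|f|\le\sqrt w\le\pi m$. The total force on a core node is zero, and hence $|F_i^W|\le\pi mN^{1/5}$. By Lemma III.5, the state is spread. Lemma III.1 and (4) now give a probe with $h>\lambda$, a contradiction.

**2) When $\mathcal H$ is a YES instance.** We choose a chamber, locate its equilibrium, and bound all stiffnesses there.

*The chamber.* Take a coloring as in Theorem III.4, with colors 0 and 1. Give each core node and each probe the color of its vertex $a$. We define a state $y$.

In each core, place the nodes with sign $+$ at the points $(j-\frac12)/N$, $1\le j\le N/2$, with color 0 first. Place each node with sign $-$ at the mirror image of its partner. Each core is then equally spaced. A color occurs at most 51 times in a hyperedge, so core nodes of color 0 lie within $0.255$ of $0$, and those of color 1 lie within $0.255$ of $1/2$.

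Place probes of color 0 at $1/2$ and probes of color 1 at $0$. Every probe edge has length at least $0.245>1/6$, so its term in $\Phi(y)$ is nonnegative.

*The equilibrium.* Exchanging the signs induces an automorphism $i\mapsto\bar\imath$ of $G(\mathcal H)$ with $y_{\bar\imath}=-y_i$ modulo 1. The map $(u_i)\mapsto(-u_{\bar\imath})$ therefore preserves the chamber of $y$ and the concave function $\Phi(y+u)$. Averaging a maximizer with its image gives an equilibrium $x=y+u$ with $u_{\bar\imath}=-u_i$. In particular, $u$ sums to zero on every core.

Apply (3) to each core on its own, where $y$ has zero force. Each probe edge gains at most $\log2$ from $y$ to $x$. Hence
$$0\le\Phi(x)-\Phi(y)\le N^{5/4}\log2-\frac{\pi^2N}2\sum_{i\text{ in a core}}u_i^2,$$
and the last sum is at most $N^{1/4}$.

Suppose a core node has $u_i=\xi>0$. Values of $u$ on a core differ by less than 1 and have mean zero, so $\xi<1$. By the chamber inequalities, the $l$-th successor of $i$ in its core has value greater than $\xi-l/N$. Thus at least $\xi N/2$ nodes have value at least $\xi/2$, and $\xi^3N/8\le N^{1/4}$. Negative values are handled with predecessors. It follows that $|u_i|\le2N^{-1/4}$ on all cores.

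*The probes.* For a probe $v$ and each neighbor $j$, put $\delta_j=\{y_v-y_j\}+u_v-u_j\in(0,1)$. These numbers differ from each other by at most $0.51+o(1)\le0.52$, and $\sum_jf(\delta_j)=0$.

If all $\delta_j$ lie in $[0.02,0.98]$, then $h_v\le(2500+\pi^2)m\le3m^2$. Otherwise, by symmetry, some $\delta_j$ is below $0.02$ and all are below $0.54$. Each negative force is then greater than $-\pi\tan(0.04\pi)>-0.4$. The forces balance, so $\sum_j|f(\delta_j)|\le0.8m$, and
$$h_v\le0.64m^2+\pi^2m\le3m^2.$$
In both cases $K_vh_v\le3A<18/\pi^2<2$.

*The cores.* Every probe edge now has $w\le3m^2$ and $|f|\le2m$. So $|F_i^W|\le2mN^{1/5}$, and Lemma III.5 applies to every core. Since $n_i\ge N$,
$$K_ih_i\le\frac A{N^2}\Big((1+o(1))\frac{\pi^2N^2}3+3m^2N^{1/5}\Big)<2$$
when $p_0$ is large. By Lemma I.3(a), the equilibrium $x$ is stable. ∎

Three questions remain open. For simultaneous updates, our results place the threshold between $1/\pi^2$ and $2/\pi^2$ without determining it. Theorem III.6 concerns general interference graphs, and we have not proved it for two-hop topologies. Finally, Theorem II.4 uses relocations, and we do not know when the unguarded update (1) reaches a stable equilibrium from a random state.
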